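# On Localized Discrepancy for Almost Every Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

The localized discrepancy of Zhang, Long, Wang and Jordan depends on the labeling as well as on the two input distributions. This paper asks how large it is for a typical labeling when the target distribution is arbitrary. Let the hypothesis space have VC dimension $d$, and let $0<\alpha\le1$. First, we prove that for every source and target, the localized discrepancy at radius $r$ is $O(r^\alpha)$ outside a set of labelings with zero $(d-1+\alpha)$-dimensional Hausdorff measure in the source metric. This dimension is optimal. The proof establishes a Hardy–Littlewood maximal inequality for general VC classes. Next, we derive generalization bounds that assume nothing about the target distribution. If the labeling is drawn from a prior of dimension $d-1+\alpha$ in the source metric, every consistent learner has expected target error $O(n^{-\alpha})$ from $n$ source labels, and this rate is optimal. For priors of lower dimension, target labels need only pay for the missing dimensions. Finally, we show that super transfer is exceptional.

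## 1 Introduction

In domain adaptation, a classifier is trained on a source distribution and evaluated on a different target distribution. Discrepancy-based theories bound the resulting loss of accuracy by a supremum over pairs of hypotheses (Ben-David et al., 2010; Mansour et al., 2009). Zhang et al. (2020) restrict the supremum to hypotheses with source error at most $r$. Their examples show that this localized discrepancy can be small when the classical one is close to one, and that it can change when the domains are exchanged. They also introduce a boosted version aimed at super transfer, where source labels are more valuable than target labels.

Localization makes the discrepancy a function of the labeling. In each of those examples, the labeling is chosen together with the domains. The same holds for the examples of slow and fast transfer in Hanneke and Kpotufe (2019), where the source density vanishes or blows up exactly at the decision boundary. This suggests a question that cannot be asked of the classical discrepancy:

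> *Fix the two input distributions and vary the labeling. For how many labelings does localization succeed?*

We answer this question for general VC classes. The answer is governed by the VC dimension $d$ and by the dimension $s$ of the family of labelings, measured by disagreement on the source. When $s>d-1$, localization succeeds for almost every labeling, whatever the target is. The target may be singular or disjoint from the source, and the class need not have a parametrization. When $s=d-1$, localization can fail for every labeling. The earlier rate guarantees that we know for arbitrary VC classes take a relation between the domains as a hypothesis. Here such a relation is the conclusion.

Our contributions are the following:

- We bound the localized discrepancy of a typical labeling by $O(r^{s-d+1})$, at all radii simultaneously. We determine the largest possible dimension of the exceptional labelings.
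- We prove that source labels alone give the optimal target rate $n^{-(s-d+1)}$ when $s>d-1$. When $s\le d-1$, a large source sample reduces the cost of learning from $m$ target labels from $d/m$ to $(d-\lceil s\rceil)/m$.
- We show that for labelings typical of both domains, source and target errors are comparable, and boosting does not improve the order of the bound.

Section 2 fixes notation. Section 3 states the results on localized discrepancies, and Section 4 gives examples and lower bounds. Section 5 presents the maximal inequality and the generalization bounds. Section 6 treats super transfer. Proofs are in the appendix.

## 2 Preliminaries

We consider binary classification with the 0-1 loss. Since the labels will vary, $P$ and $Q$ denote the source and target distributions on the instance space $\mathcal X$ alone. A *labeling* is a measurable function $f:\mathcal X\to\{0,1\}$. Write $\rho_P(f,g)=P(f\ne g)$, and likewise $\rho_Q$. When both domains are labeled by $f$, we have $\mathrm{err}_P(h)=\rho_P(h,f)$ and $\mathrm{err}_Q(h)=\rho_Q(h,f)$.

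The hypothesis space $\mathcal H$ has VC dimension at most $d$, where $d\ge1$. For measurability, we assume that some countable subclass has the same restrictions as $\mathcal H$ to every finite set.

Following Zhang et al. (2020), the localized hypothesis space and the $\gamma$-boosted localized discrepancy, for $\gamma\ge1$, are
$$
\mathcal H_r(f)=\{h\in\mathcal H:\rho_P(h,f)\le r\},\qquad
\mathrm{disc}^\gamma_r(f)=\sup_{h,h'\in\mathcal H_r(f)}\big(\rho_Q(h,h')-\rho_P(h,h')^\gamma\big).
$$
Their localized $\mathcal H\Delta\mathcal H$-discrepancy is $\mathrm{disc}_r(f)=\mathrm{disc}^1_r(f)$. It dominates their localized disparity discrepancy at every $h\in\mathcal H_r(f)$. Let $\mathrm{diam}_r(f)$ be the $\rho_Q$-diameter of $\mathcal H_r(f)$. With the convention $\sup\emptyset=0$,
$$
\mathrm{diam}_r(f)-(2r)^\gamma\le \mathrm{disc}^\gamma_r(f)\le \mathrm{diam}_r(f).\tag{1}
$$

A *prior* $\pi$ is a probability distribution on labelings for which $(f,x)\mapsto f(x)$ is jointly measurable. Its labelings need not belong to $\mathcal H$ unless we call it a prior on $\mathcal H$. The prior only defines the word "typical"; our learners do not use it.

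## 3 Localized Discrepancies for Typical Labelings

We first measure how many dimensions of the labeling are visible from the source.

**Definition 3.1 (Spread Prior).** A prior $\pi$ is *$(s,A)$-spread under $P$* if, for every labeling $f$ and every $r>0$,
$$\pi\{g:\rho_P(f,g)\le r\}\le Ar^s.$$

Taking $r=1$ shows that $A\ge1$. For example, suppose that $\rho_P(h_t,h_{t'})\ge c\|t-t'\|$ for $t,t'\in[0,1]^s$. Then every bounded density for $t$ gives an $(s,A)$-spread prior for some $A$. The definition does not involve the target.

**Theorem 3.2 (Typical Labelings).** *Let $0<\alpha\le1$, and let $\pi$ be $(d-1+\alpha,A)$-spread under $P$. For every target $Q$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ over $f\sim\pi$,*
$$
\mathrm{disc}_r(f)\le\mathrm{diam}_r(f)\le\frac{64A}{\delta}\,(dr)^\alpha\qquad\text{for all }r>0.\tag{2}
$$

If $f\in\mathcal H$ satisfies (2), then
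$$
\mathrm{err}_Q(h)\le\frac{64A}{\delta}\big(d\cdot\mathrm{err}_P(h)\big)^\alpha\qquad\text{for all }h\in\mathcal H.\tag{3}
$$
In the terminology of Hanneke and Kpotufe (2019), almost every labeling has transfer exponent $1/\alpha$. A source that sees all $d$ dimensions therefore has transfer exponent one to any given target.

The next form of the result has no prior and no assumption on either domain.

**Theorem 3.3 (Exceptional Labelings).** *For all $P$, $Q$ and $0<\alpha\le1$, the set*
$$
\mathcal E_\alpha=\Big\{f\in\mathcal H:\ \sup_{r>0}r^{-\alpha}\,\mathrm{disc}_r(f)=\infty\Big\}
$$
*has zero $(d-1+\alpha)$-dimensional Hausdorff measure in $(\mathcal H,\rho_P)$. For every $d$, there are $\mathcal H$, $P$ and $Q$ for which $\mathcal E_\alpha$ has Hausdorff dimension exactly $d-1+\alpha$ for all $\alpha\in(0,1]$ at once.*

In particular, $\mathrm{disc}_r(f)\to0$ as $r\to0$ for all $f\in\mathcal H$ outside a set of dimension at most $d-1$.

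**Remark 3.4.** Label noise is allowed. Equip the domains with arbitrary conditional label distributions, and let $\lambda=\mathrm{err}_P(h^*)+\mathrm{err}_Q(h^*)$ be the ideal joint error. For $r>\lambda$, every hypothesis with source error at most $r$ belongs to $\mathcal H_{2r}(h^*)$. If $h^*$ satisfies (2), the discrepancy term in the error bound of Zhang et al. (2020) is thus at most $(64A/\delta)(2dr)^\alpha$.

**Remark 3.5.** Only the local VC dimension matters. If a subclass contains $\mathcal H_{r_0}(f)$ for almost every $f$, applying Theorem 3.2 to that subclass gives (2) for $r\le r_0$ with its VC dimension. For instance, two-sided thresholds can be treated as one-sided thresholds near a nontrivial labeling.

**Remark 3.6.** The results have three limitations. The exceptional set depends on $Q$, so a target chosen after seeing the labeling is not covered. The constant $A$ is usually at least exponential in $d$, so our optimality claims concern fixed $d$. Finally, some classes have no prior of dimension greater than $d-1$. Theorem 5.3 addresses that case.

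## 4 Comparison between Source Domains

### 4.1 Sources of Full Dimension

**Example 4.1 (Threshold Learning).** Let $P$ be uniform on $[0,1]$, let $h_t(x)=\mathbf 1[x\le t]$, and draw $t$ uniformly from $[0,1]$. Here $d=1$ and the prior is $(1,2)$-spread. Away from the endpoints, $\mathrm{diam}_r(h_t)=Q((t-r,t+r])$. Up to its constant, Theorem 3.2 is then the Hardy–Littlewood weak-type inequality for the measure $Q$.

**Example 4.2 (Source on a Curve).** Let $\mathcal H$ consist of the halfplanes $\mathbf 1[x_2\le ax_1+b]$, so that $d=2$. Let $P$ be the law of $(U,U^2)$, with $U$ uniform on $[0,1]$. Draw $u\in[0,\frac13]$ and $v\in[\frac23,1]$ uniformly and independently, and let the boundary of $f$ pass through $(u,u^2)$ and $(v,v^2)$. Two such labelings have source distance $|u-u'|+|v-v'|$, so the prior is $(2,36)$-spread. For every target on the plane, $\mathrm{disc}_r(f)=O(r)$ almost surely.

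Zhang et al. (2020) observe that transfer from a straight segment to the square fails. Both the segment and the arc are one-dimensional. However, the segment sees one parameter of the labeling and the arc sees two.

### 4.2 Tightness

The next examples use $d$ separate thresholds. Set $\mathcal X=\{1,\dots,d\}\times[0,1]$ and $h_t(i,u)=\mathbf 1[u\le t_i]$ for $t\in[0,1]^d$. This class has VC dimension $d$. In the lower bounds, the learner may know $P$, $Q$ and $\pi$.

**Example 4.3 (Cantor Target).** Let $\nu_\alpha$ be the symmetric Cantor measure of dimension $\alpha$ on $[0,\frac12]$, with $\nu_1$ uniform. Let $P$ be uniform on $\mathcal X$, and let $Q$ be $\nu_\alpha$ on the first line. Draw $t_1$ from $\nu_\alpha$ and the other thresholds uniformly, all independently. This prior is $(d-1+\alpha,A)$-spread for some $A$, and:

(a) every labeling in its support has $\mathrm{disc}_r\ge(dr)^\alpha/4$ for all $r\le1/(2d)$;

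(b) every learner with $n$ source labels has target error at least $n^{-\alpha}/8$ with probability at least $1/4$.

**Example 4.4 (Hidden Thresholds).** Let $1\le b<d$. Let $P$ be uniform on the first $d-b$ lines and $Q$ uniform on the last $b$ lines. The uniform prior is $(d-b,A)$-spread for some $A$, but $\mathrm{disc}_r(f)=1$ for all $f\in\mathcal H$ and all $r$. With $m$ target labels and any number of source labels, every learner has expected target error at least $b/(2m+4b)$.

**Example 4.5 (Point Target).** Let $P$ be uniform and $Q$ the point mass at $(1,\frac12)$. For $0<w,\delta\le\frac12$, draw $t$ uniformly subject to $|t_1-\frac12|\le w$. The prior is $(d,A)$-spread with $A=(2d)^d/(2w)$. At $r=2\delta w/d$, we have $\mathrm{disc}_r=1$ with probability $2\delta$.

Example 4.3 shows that the exponent in (2) is optimal. Example 4.4 with $b=1$ shows that the threshold $d-1$ is exact. Example 4.5 shows that, for $\alpha=1$, the factor $A/\delta$ is optimal up to a function of $d$.

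## 5 Generalization Bounds for Arbitrary Targets

### 5.1 A Maximal Inequality for VC Classes

All of our upper bounds come from one inequality, which holds for every prior. For $S\in\mathcal X^n$, let $V_S(f)$ be the version space of hypotheses that agree with $f$ on $S$. A class *shatters* a $j$-tuple if it realizes all $2^j$ label patterns on it. Define
$$
q_j(f,S)=Q^j\{z\in\mathcal X^j:V_S(f)\text{ shatters }z\}.
$$
Thus $q_1(f,S)$ is the target mass on which consistent hypotheses disagree.

**Theorem 5.1 (Maximal Inequality).** *Let $P$, $Q$ and $\pi$ be arbitrary. Let $1\le j\le d$ and $k=d-j$, and set*
$$
\Phi_n(f)=\binom nk\int\big(1-\rho_P(f,g)\big)^{n-k}\,\pi(dg).
$$
*With probability at least $1-\delta$ over $f\sim\pi$,*
$$
P^n\Big\{S:\ q_j(f,S)\le\frac{16}{\delta}\,\Phi_n(f)\Big\}>\frac12\qquad\text{for all }n\ge3d.
$$

The starting point is a counting fact, which for linear classifiers and $j=1$ goes back to Cover (1965). The labelings of $S$ that leave a fixed target point undetermined form a class of VC dimension at most $d-1$. There are only $O(n^{d-1})$ of them, wherever the point lies.

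Counting treats one sample size at a time, and summing over dyadic sample sizes loses an unbounded factor. We handle all sizes together by deleting sample points one at a time. An orientation of the one-inclusion graph (Haussler et al., 1994) marks $k$ points that may not be deleted, so that distinct undetermined labelings never merge. We show that this protection also cannot do much to hide a disagreement between two labelings. A second-moment argument then completes the proof.

### 5.2 Generalization Bound with Source Labels

**Theorem 5.2 (Source Labels Only).** *Let $0<\alpha\le1$, and let $\pi$ be a prior on $\mathcal H$ that is $(d-1+\alpha,A)$-spread under $P$. For every $Q$, with probability at least $1-\delta$ over $f\sim\pi$, the following holds for all $n\ge1$. Every learner that returns some $\hat h\in V_S(f)$ satisfies*
$$
\mathbb E_{S\sim P^n}\,\mathrm{err}_Q(\hat h)\le\mathbb E_{S\sim P^n}\,q_1(f,S)\le\frac{32A}{\delta}\Big(\frac dn\Big)^\alpha .
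$$

The bound has no additive discrepancy and no logarithmic factor. By Example 4.3, no learner has a better rate in general. The same bound controls the target abstention rate of the classifier that predicts only where $V_S(f)$ is unanimous, which never makes a mistake.

### 5.3 Generalization Bound with Target Labels

When the source sees at most $d-1$ dimensions, target labels may be necessary. They need only resolve the remaining dimensions.

**Theorem 5.3 (Source and Target Labels).** *Let $0<s\le d$, and let $\pi$ be a prior on $\mathcal H$ that is $(s,A)$-spread under $P$. Set $b=d-\lceil s\rceil$ and $\alpha=s+1-\lceil s\rceil$. Let $\hat h$ be the one-inclusion predictor for $V_S(f)$, trained on $m$ labeled target examples. For every $Q$, with probability at least $1-\delta$ over $f\sim\pi$, for all $n\ge1$ and $m\ge0$,*
$$
\mathbb E\,\mathrm{err}_Q(\hat h)\le\frac{b}{m+1}+\binom mb\frac{32A}{\delta}\Big(\frac dn\Big)^\alpha .
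$$

Without source data, the one-inclusion bound is $d/(m+1)$. A large source sample replaces $d$ by $b$, and the learner does not need to know $s$. Example 4.4 shows that the first term is optimal up to an absolute constant when $m\ge b$.

## 6 Super Transfer with Typical Labelings

Spread under the source gives upper bounds. Spread under the target gives lower bounds, by covering arguments in the style of Benedek and Itai (1991).

**Proposition 6.1.** *Let $\pi$ be a prior on $\mathcal H$ that is $(d,A)$-spread under $Q$. Let $P$ be arbitrary, and set $\eta=(\delta/A)^{1/d}$.*

*(a) For each $r\in(0,1]$, with probability at least $1-\delta$ over $f$, we have $\mathrm{disc}^\gamma_r(f)\ge\eta r/30-(2r)^\gamma$ for all $\gamma\ge1$.*

*(b) Every learner with $n\ge d$ source labels and no target labels has target error at least $\eta d/(en)$, with probability at least $1-\delta$ over $f$, the sample and its own randomness.*

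Boosting with $\gamma>1$ reduces the source error term in the bound of Zhang et al. (2020) to order $r^\gamma$. By (a), the discrepancy term remains of order at least $r$ for labelings typical of the target. By (b), no other method achieves super transfer for them.

Applying (3) in both directions gives a similar conclusion about asymmetry.

**Corollary 6.2.** *If a prior on $\mathcal H$ is $(d,A)$-spread under both $P$ and $Q$, then almost every $f$ has a finite constant $C_f$ with*
$$
C_f^{-1}\,\mathrm{err}_P(h)\le\mathrm{err}_Q(h)\le C_f\,\mathrm{err}_P(h)\qquad\text{for all }h\in\mathcal H.
$$

For such priors, the two directions of transfer differ only in their constants.

## 7 Related Work

**Theory for Domain Adaptation.** Hanneke and Kpotufe (2019, 2024) obtain sharp rates in terms of a given transfer exponent or modulus. Our results say what these quantities are for typical noiseless labelings. Balcan et al. (2023) introduce a $P\to Q$ disagreement coefficient and bound it for linear classifiers, under log-concavity or related conditions on both domains. Chandrasekaran et al. (2024) give efficient tests for localized discrepancy, which accept all targets with suitable concentration and anti-concentration. Those guarantees cover worst-case labelings and restrict the target. Ours cover every target and exclude a small set of labelings. Goldwasser et al. (2020) also allow arbitrary targets, but their classifier may abstain on most of a distant target.

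**Theory for Disagreement Regions.** The closest precursor is Cover (1965). He computes the probability that a new point is ambiguous for a uniformly random linear dichotomy of a fixed sample in general position. In that setting the law of the labeling depends on the sample. We treat a fixed labeling, all sample sizes and general VC classes.

Friedman (2009) and Mahalanabis (2011) bound the disagreement coefficient of smooth parametric problems with $Q=P$. Theorem 5.2 with $\alpha=1$ gives almost sure finiteness of this coefficient without smoothness, and for every $Q$. Indeed, a point on which $\mathcal H_r(f)$ disagrees is shattered by $V_S(f)$ with probability at least $1-nr$. Taking $n=\lfloor1/(2r)\rfloor$ shows that such points have target mass $O(r)$.

Shattering probabilities of version spaces were used by Hanneke (2012) for active learning. One-inclusion graphs were used by Haussler (1995) for packing at a single scale. Selecting a scale for each point and then taking a second moment is the classical Kolmogorov–Seliverstov approach to maximal inequalities.

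## 8 Conclusion

We have determined how large the localized discrepancy can be for a typical labeling. Once the source sees more than $d-1$ dimensions of the labeling, localization succeeds against any given target, at a rate set by the excess dimension. Below this threshold, target labels pay for the missing dimensions. It remains open which conditions on the prior make the constants polynomial in $d$ for general classes.

## Appendix

We use four published facts.

- **(F1)** A set $W\subseteq\{0,1\}^n$ of VC dimension at most $k$ has at most $\sum_{i\le k}\binom ni$ elements (Sauer, 1972). This sum is at most $(en/k)^k$ for $n\ge k\ge1$.
- **(F2)** For such a set $W$, the graph joining pairs at Hamming distance one has an orientation with all out-degrees at most $k$ (Haussler et al., 1994; Haussler, 1995).
- **(F3)** For $0<r\le1$, a subset of $\mathcal H$ with pairwise $\rho_P$-distances greater than $r$ has at most $e(d+1)(2e/r)^d$ elements (Haussler, 1995).
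- **(F4)** Let $E$ be a Borel subset of a compact metric space with positive $s$-dimensional Hausdorff measure. Then $E$ carries a Borel probability measure $\pi$ such that $\pi(B)\le C(\operatorname{diam}B)^s$ for some $C$ and all Borel sets $B$ (Howroyd, 1995; see also Mattila, 1995, Chapter 8).

### A Proof of Theorem 5.1

Put $n_0=3d$ and $\tau=16/\delta$. For $S=(x_1,\dots,x_n)$, write $f(S)=(f(x_1),\dots,f(x_n))$. For $z\in\mathcal X^j$, define
$$
W(S,z)=\big\{v\in\{0,1\}^n:\ \{h\in\mathcal H:h(S)=v\}\text{ shatters }z\big\}.
$$
If $W(S,z)$ shatters a set $J$ of coordinates, then $\mathcal H$ shatters the tuple formed by $(x_i)_{i\in J}$ and $z$. Hence $W(S,z)$ has VC dimension at most $k=d-j$.

Let $\Sigma_n=\{(S,z,v):v\in W(S,z)\}$. This set is measurable by our assumption on $\mathcal H$. Equip it with the restriction $\sigma_n$ of the measure
$$
\binom nk^{-1}P^n\otimes Q^j\otimes(\text{counting measure}).
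$$
For $1\le i\le k$, we have $\binom{n_0}{i-1}/\binom{n_0}{i}=i/(n_0-i+1)<1/2$. So (F1) gives
$$
\sigma_{n_0}(\Sigma_{n_0})\le2.\tag{4}
$$

**The deletion kernel.** Let $n>n_0$. For each $W\subseteq\{0,1\}^n$ of VC dimension at most $k$, fix an orientation as in (F2). For each $v\in W$, fix a set $O_W(v)$ of exactly $k$ coordinates that contains the directions of all edges leaving $v$. We call these coordinates *protected*. There are finitely many sets $W$ for each $n$, so these choices preserve measurability.

The Markov kernel $K_n$ acts on $(S,z,v)\in\Sigma_n$ as follows. Choose $i$ uniformly among the $n-k$ coordinates outside $O_{W(S,z)}(v)$, and delete coordinate $i$ from both $S$ and $v$. The result $(S_{-i},z,v_{-i})$ lies in $\Sigma_{n-1}$, because deletion enlarges the version space.

**Lemma A.1.** *If a measure $\Lambda$ has density $L\in L^2(\sigma_n)$, then $\Lambda K_n$ has a density $L'$ with respect to $\sigma_{n-1}$, and $\|L'\|_{L^2(\sigma_{n-1})}\le\|L\|_{L^2(\sigma_n)}$.*

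*Proof.* Fix $S$, $z$ and $i$, and put $W=W(S,z)$. The map $v\mapsto v_{-i}$ is injective on $\{v\in W:i\notin O_W(v)\}$. Indeed, two vertices with the same image form an edge in direction $i$, and the tail of that edge protects $i$. For measurable $\varphi\ge0$, it follows that
$$
\int K_n\varphi\,d\sigma_n
\le\frac1{\binom nk(n-k)}\sum_{i=1}^n\mathbb E_{S,z}\sum_{u\in W(S_{-i},z)}\varphi(S_{-i},z,u)
=\int\varphi\,d\sigma_{n-1}.
$$
The last step uses $\binom nk(n-k)=n\binom{n-1}k$. By the Cauchy–Schwarz and Jensen inequalities,
$$
\int\varphi\,d(\Lambda K_n)=\int L\,K_n\varphi\,d\sigma_n
\le\|L\|_2\Big(\int K_n(\varphi^2)\,d\sigma_n\Big)^{1/2}\le\|L\|_2\|\varphi\|_2 .
$$
The Riesz representation theorem gives the claim. ∎

**Lemma A.2.** *Let $n'\ge n\ge n_0$, and let $\mu$ be a measure on $\Sigma_{n'}$ whose $S$-marginal is at most $P^{n'}$. For every measurable $B\subseteq\mathcal X$,*
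$$
(\mu K_{n'}\cdots K_{n+1})\{S\in B^n\}\le P(B)^{n-k}.
$$

*Proof.* Put $\ell=n-k$. To a state with $i\ge n$ sample points, of which $y$ lie in $B$, assign the potential
$$
\psi=\binom{(y-k)_+}{\ell}\Big/\binom{i-k}{\ell}.
$$
We claim that for $i>n$, one deletion does not increase $\psi$ in expectation. If $y\le k$, the potential stays zero. Otherwise, put $u=y-k$ and $w=i-k$. At least $u$ of the $w$ unprotected points lie in $B$, and the potential is nondecreasing in $y$. The expected new potential is therefore at most
$$
\frac{\frac uw\binom{u-1}\ell+\frac{w-u}w\binom u\ell}{\binom{w-1}\ell}
=\frac{\frac{w-\ell}w\binom u\ell}{\binom{w-1}\ell}
=\frac{\binom u\ell}{\binom w\ell}.
$$
This proves the claim.

At $i=n$, the potential is the indicator of $\{S\in B^n\}$. At $i=n'$, we have $(y-k)_+\le Y$, where $Y$ counts the points in $B$ among the first $n'-k$ coordinates. Under $P^{n'}$, we have $\mathbb E\binom Y\ell=\binom{n'-k}\ell P(B)^\ell$. The initial integral of the potential is thus at most $P(B)^\ell$. ∎

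**Selecting a sample size for each labeling.** Let
$$G_n(f)=\{S\in\mathcal X^n:q_j(f,S)>\tau\Phi_n(f)\}.$$
Call $n\ge n_0$ *bad* for $f$ if $P^n(G_n(f))\ge1/2$. Let $E_n$ be the measurable set of labelings whose least bad size is $n$. Fix $N\ge n_0$ and put $E=\bigcup_{n=n_0}^N E_n$. It suffices to prove $\pi(E)\le\delta$ and then let $N\to\infty$.

For $f\in E_n$, define a measure $\mu_f$ on $\Sigma_n$ in three steps:

1. Draw $S$ from $P^n$ restricted to $G_n(f)$, without renormalizing.
2. Set $v=f(S)$.
3. Draw $z$ from $Q^j$ conditioned on $v\in W(S,z)$. This event has probability $q_j(f,S)>0$.

The measure $\mu_f$ has mass at least $1/2$, and its $S$-marginal is at most $P^n$. It is absolutely continuous with respect to $\sigma_n$. Let $a_n$ be the density of $\int_{E_n}\mu_f\,\pi(df)$, and define
$$
\Lambda_N=a_N\sigma_N,\qquad \Lambda_n=\Lambda_{n+1}K_{n+1}+a_n\sigma_n\quad(n_0\le n<N).
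$$
The kernels preserve mass, so
$$
\Lambda_{n_0}(\Sigma_{n_0})\ge\pi(E)/2.\tag{5}
$$

Now fix any labeling $f$. Mass that originates from $\mu_g$ satisfies $v=g(S)$ after every deletion. It satisfies $v=f(S)$ only if all remaining points lie in $\{f=g\}$. Since the sets $E_n$ are disjoint, Lemma A.2 gives
$$
\Lambda_n\{v=f(S)\}\le\int\big(1-\rho_P(f,g)\big)^{n-k}\pi(dg)=\Phi_n(f)\Big/\binom nk.\tag{6}
$$

**The second moment.** We show by downward induction that $\Lambda_n$ has a density $L_n$ with
$$
\|L_n\|_2^2\le\frac2\tau\sum_{i=n}^N\pi(E_i).\tag{7}
$$
For $n<N$, Lemma A.1 and the induction hypothesis give $L_n=L'+a_n$, where $\|L'\|_2\le\|L_{n+1}\|_2$. For $n=N$, take $L'=0$. In both cases $L_n^2\le(L')^2+2a_nL_n$ pointwise, so
$$
\|L_n\|_2^2\le\|L'\|_2^2+2\int_{E_n}\Big(\int L_n\,d\mu_f\Big)\pi(df).
$$
Extend $L_n$ by zero outside $\Sigma_n$. For $f\in E_n$,
$$
\int L_n\,d\mu_f=\int_{G_n(f)}\frac1{q_j(f,S)}\int L_n(S,z,f(S))\,Q^j(dz)\,P^n(dS).
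$$
By (6),
$$
\iint L_n(S,z,f(S))\,Q^j(dz)\,P^n(dS)=\binom nk\Lambda_n\{v=f(S)\}\le\Phi_n(f).
$$
On $G_n(f)$ we have $q_j(f,S)>\tau\Phi_n(f)$, and hence $\int L_n\,d\mu_f\le1/\tau$. If $\Phi_n(f)=0$, the integral is zero and the same bound holds. This proves (7).

Finally, (4), (5), (7) and the Cauchy–Schwarz inequality give
$$
\frac{\pi(E)^2}4\le\sigma_{n_0}(\Sigma_{n_0})\,\|L_{n_0}\|_2^2\le\frac{4\pi(E)}\tau .
$$
Thus $\pi(E)\le16/\tau=\delta$. ∎

### B Proofs of the Upper Bounds

**Lemma B.1.** *Let $0\le k<d$ and $0<\alpha\le1$. If $\pi$ is $(k+\alpha,A)$-spread under $P$, then $\Phi_n(f)\le A\,(d/(n+1))^\alpha$ for all $f$ and all $n\ge3d$.*

*Proof.* Put $\ell=n-k$. Since $(1-\rho)^\ell=\int_\rho^1\ell(1-u)^{\ell-1}du$,
$$
\Phi_n(f)\le A\int_0^1u^\alpha\cdot\binom nk\ell\,u^k(1-u)^{\ell-1}\,du=A\,\mathbb E U^\alpha,
$$
where $U\sim\mathrm{Beta}(k+1,\ell)$. Its mean is $(k+1)/(n+1)\le d/(n+1)$. Apply Jensen's inequality. ∎

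**Proof of Theorem 3.2.** Let $f$ satisfy the conclusion of Theorem 5.1 with $j=1$. If $r>1/(12d)$, the right side of (2) exceeds one. Otherwise, put $n=\lfloor1/(4r)\rfloor\ge3d$, and take $h,h'\in\mathcal H_r(f)$.

Both hypotheses belong to $V_S(f)$ with probability at least $1-2nr\ge1/2$. On that event, $\rho_Q(h,h')\le q_1(f,S)$. The event must intersect the one in Theorem 5.1, whose probability exceeds $1/2$. By Lemma B.1,
$$
\rho_Q(h,h')\le\frac{16A}\delta\Big(\frac d{n+1}\Big)^\alpha\le\frac{16A}\delta(4dr)^\alpha\le\frac{64A}\delta(dr)^\alpha .
$$
Take the supremum over $h,h'$ and use (1). ∎

**Proof of Theorem 3.3, first assertion.** Identify labelings that agree $P$-almost everywhere, and let $M$ be the closure of $\mathcal H$ in $L^1(P)$. It is compact by (F3). The set $\mathcal H_r(f)$ depends only on the equivalence class of $f$, so $\mathrm{diam}_r$ is defined on $M$.

For each integer $p\ge1$, the set
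$$
U_p=\{f\in M:\mathrm{diam}_r(f)>p\,r^\alpha\text{ for some }r>0\}
$$
is open, because $\mathcal H_r(f)\subseteq\mathcal H_{r+\varepsilon}(f')$ whenever $\rho_P(f,f')\le\varepsilon$. The Borel set $U=\bigcap_pU_p$ contains the image of $\mathcal E_\alpha$.

Suppose that $U$ has positive Hausdorff measure in dimension $s=d-1+\alpha$, and let $\pi$ be the measure on $U$ given by (F4). To make it a prior, choose a dense sequence $(h_i)$ in $\mathcal H$. Let $i_l(f)$ be the first index with $\rho_P(f,h_i)\le2^{-l}$. The function $\limsup_l h_{i_l(f)}(x)$ is jointly measurable, and it represents $f$ by the Borel–Cantelli lemma.

This prior is $(s,2^sC)$-spread. By Theorem 3.2 with $\delta=1/2$, it gives mass at least $1/2$ to the complement of $U$. This is a contradiction. The second assertion is proved in Appendix C. ∎

**Lemma B.2.** *Under the assumptions of Lemma B.1, let $j=d-k$. With probability at least $1-\delta$ over $f$, we have $\mathbb E_S\,q_j(f,S)\le(32A/\delta)(d/n)^\alpha$ for all $n\ge1$.*

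*Proof.* Let $f$ satisfy the conclusion of Theorem 5.1, and put $\varepsilon=(16A/\delta)(d/n)^\alpha$. We claim that $P^n\{q_j>p^\alpha\varepsilon\}\le2^{-p}$ for every integer $p\ge1$.

If $n<3dp$, then $p^\alpha\varepsilon>1$ and the claim is trivial. Otherwise, take $p$ disjoint blocks of $S$, each of size $\lfloor n/p\rfloor\ge3d$. By Lemma B.1, each block independently has $q_j\le p^\alpha\varepsilon$ with probability greater than $1/2$. Adding sample points cannot increase $q_j$, so the claim follows.

Since $p^\alpha\le p$, we obtain $\mathbb E\,q_j\le\varepsilon\sum_{p\ge0}P^n\{q_j>p\varepsilon\}\le2\varepsilon$. ∎

**Proof of Theorem 5.2.** Both $f$ and $\hat h$ belong to $V_S(f)$, so $\mathrm{err}_Q(\hat h)\le q_1(f,S)$. Apply Lemma B.2 with $k=d-1$. ∎

**Proof of Theorem 5.3.** Fix $f$ and $S$. Let $Z$ consist of the $m$ target training points and the test point. Let $D$ be the VC dimension of the restriction of $V_S(f)$ to $Z$.

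The one-inclusion predictor draws an orientation of this restriction uniformly among those with out-degrees at most $D$. Such orientations exist by (F2). If the training labels leave one vertex, it predicts with that vertex. If they leave an edge, it predicts with the head. It errs only when the edge in the test direction leaves $f(Z)$. By exchangeability, its error probability is at most $\mathbb ED/(m+1)$.

Put $j=b+1$. Since $\binom Dj\ge D-j+1$, the dimension $D$ is at most $b$ plus the number of shattered sets of $j$ coordinates. Therefore
$$
\frac{\mathbb ED}{m+1}\le\frac{b+\binom{m+1}{j}q_j(f,S)}{m+1}\le\frac b{m+1}+\binom mb\,q_j(f,S).
$$
Average over $S$ and apply Lemma B.2 with $k=\lceil s\rceil-1$. ∎

### C Proofs of the Lower Bounds

When $P$ is uniform on the $d$ lines, $\rho_P(h_t,h_{t'})=\|t-t'\|_1/d$. The parameters within source distance $r$ of any labeling therefore lie in a box of side $2dr$.

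**Example 4.3.** Put $\kappa=2^{-1/\alpha}\le\frac12$. The measure $\nu_\alpha$ is the law of $\frac{1-\kappa}2\sum_{i\ge0}\xi_i\kappa^i$ for independent fair bits $\xi_i$. It has no atoms. At level $l$, it is carried by $2^l$ non-overlapping intervals, each of length $\kappa^l/2$ and mass $2^{-l}$. A shorter interval meets at most two of them, which gives $\nu_\alpha(I)\le4(2|I|)^\alpha$ for every interval $I$. The prior is thus $(d-1+\alpha,A)$-spread for some $A$.

(a) Let $l\ge0$ be least with $\kappa^l/2\le dr$. Then $2^{-l}\ge(dr)^\alpha/2$. Move $t_1$ to each endpoint of a level-$l$ interval that contains it. The two resulting hypotheses lie in $\mathcal H_r(h_t)$. Their target distance is $2^{-l}$, and their source distance is $\kappa^l/(2d)\le2^{-l}/2$. Hence $\mathrm{disc}_r(h_t)\ge(dr)^\alpha/4$.

(b) Let $l\ge0$ be least with $n\kappa^l\le1$, so that $2^{-l}\ge n^{-\alpha}/2$. Let $I$ be the level-$l$ interval containing $t_1$. With probability at least $1/2$, the source sample misses $\{1\}\times I$.

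Condition on such a sample, on $I$, on $t_2,\dots,t_d$ and on the learner's randomness. The output is then fixed, while $t_1$ has law $\nu_\alpha(\cdot\mid I)$. By the triangle inequality, the values of $t_1$ giving error less than $2^{-l}/4$ lie in an interval of $\nu_\alpha$-mass at most $2^{-l}/2$. With conditional probability at least $1/2$, the error is therefore at least $2^{-l}/4\ge n^{-\alpha}/8$. ∎

**Theorem 3.3, second assertion.** Keep $P$ uniform. Enumerate the rationals of $(0,1)$ as $\alpha_1,\alpha_2,\dots$, and let $Q$ be $\sum_i2^{-i}\nu_{\alpha_i}$ on the first line. If $t_1$ is in the support of $\nu_{\alpha_i}$, the pair used in (a) gives, for small $r$,
$$
\mathrm{disc}_r(h_t)\ge2^{-i-1}(dr)^{\alpha_i}-2r .
$$
Whenever $\alpha_i<\alpha$, the set $\mathcal E_\alpha$ thus contains the support of a $(d-1+\alpha_i,A_i)$-spread prior. By the mass distribution principle, its dimension is at least $d-1+\alpha_i$. Let $\alpha_i$ approach $\alpha$. ∎

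**Example 4.4.** The spread property follows from the box argument on the first $d-b$ coordinates. Setting the hidden thresholds all to $0$ or all to $1$ shows that $\mathrm{disc}_r=1$.

Suppose that $N$ target training points lie on the line of the test point. The test point and the threshold fall in the same gap between these points with probability $2/(N+2)$. Given this event and the training data, they are independent and uniform in that gap. Every prediction then errs with probability at least $\int_0^1\min(u,1-u)\,du=1/4$. Since $\mathbb EN=m/b$, Jensen's inequality gives expected error at least $1/(2(m/b+2))=b/(2m+4b)$. ∎

**Example 4.5.** The box argument gives the value of $A$. The event $|t_1-\frac12|<2\delta w=dr$ has probability $2\delta$. On it, $\mathcal H_r(h_t)$ contains pairs at arbitrarily small source distance that disagree at $(1,\frac12)$. ∎

**Proposition 6.1.** (a) Put $\varepsilon=\eta r/30$ and $F=\{f\in\mathcal H:\mathrm{diam}_r(f)\le\varepsilon\}$. Take a maximal subset $\{f_i\}$ of $F$ with pairwise source distances greater than $r$. Every $f\in F$ lies in some $\mathcal H_r(f_i)$, and hence $\rho_Q(f,f_i)\le\varepsilon$. By (F3), these target balls have total prior mass at most
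$$
e(d+1)(2e/r)^dA\varepsilon^d\le(4e^2/30)^d\,\delta\le\delta .
$$
Outside their union, apply (1).

(b) Fix the source points and the learner's randomness, including any unlabeled data. By (F1), the learner has at most $(en/d)^d$ possible outputs as $f$ ranges over $\mathcal H$. The target balls of radius $\eta d/(en)$ around them have total prior mass at most $A\eta^d=\delta$. ∎
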